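# A Folk Theorem for Invariant Risk Minimization Games with Finite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Shanmugam, Varshney and Dhurandhar showed that the Nash equilibria of an ensemble game among environments are exactly the invariant predictors, provided the classifiers form a vector space. ReLU networks of unbounded size form such a space, but networks of a fixed size do not. In this work, we show that the equivalence does not even hold approximately for large networks. Consider the squared loss, any three or more environments with densities bounded above and below on a cube of dimension at least two, and any number $L\ge3$ of hidden layers. As the width grows, the limits of approximate equilibria are exactly the predictors whose mean residual is zero in each environment. This constraint comes from the output bias alone, and it permits arbitrarily large risk. The equilibria become exact and strict after an arbitrarily small $L^2$ change of the labels. The statement is false for two environments, and for one hidden layer. We also show that the original equivalence returns for equilibria whose path norm is sublinear in the width.

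## 1 Introduction

A model that recognizes animals by their background fails when the background changes. Invariant risk minimization (IRM) [1] guards against such failures by seeking a classifier that is optimal in several training environments at once. The authors of [2] recast this requirement as a game. Each environment picks a classifier, predictions are made with the average, and each environment minimizes its own risk. They prove that equilibria and invariant predictors coincide whenever the class is closed under sums and scalar multiples (*affine closure*).

A main attraction of this result is that it covers nonlinear classifiers, including ReLU networks of unbounded size. An implementation, however, must fix an architecture. Large networks approximate every function well, so one may expect the equivalence to hold up to an error that vanishes with the size.

In this work, we show that it does not. With three or more environments, every predictor that has the correct mean in each environment is a limit of approximate equilibria. For example, let three identical environments have uniform features on $[-1,1]^n$ and the noiseless label $Y=X_1$. At every sufficiently large width, there is an approximate equilibrium whose ensemble is close to $-100X_1$. No player can gain noticeably by retraining all of its layers to global optimality.

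How can a large network be unable to improve on such a predictor? The players put very large, mutually cancelling outputs on a thin shell of the input space. A deviating player must keep cancelling the others, and we design the shell so that this occupies its entire architecture. Only a finite-dimensional space of adjustments remains. We then split the target predictor into shares, so that no single player's adjustments are of any use.

In game theory, a result stating that nearly every outcome can be sustained in equilibrium is called a folk theorem. Ours shows that approximation power cannot replace affine closure.

## 2 Related Work

### 2.1 IRM and Its Games

Besides the equivalence, [2] proves that pure equilibria exist for compact convex classes of linear models, and that mixed equilibria exist for networks with bounded weights. Linear models in a box are analyzed in [3]. With two environments and suitably uncorrelated features, each equilibrium coefficient is either zero or one of the two least squares coefficients.

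The negative results of [4, 5, 6] concern the IRM objective, its relaxations, and the cost of finding invariant features. Our obstruction lies in the passage from IRM to the game, and it appears even when the environments are identical. We know of no earlier description of the limit equilibria of this game for deep networks of finite size.

### 2.2 Bounded Players and Collusion

Sustaining an outcome by making players exhaust their capacity on a handshake is an idea of Neyman [7], who used it for finite automata in repeated games. Jeffares et al. [8] observed cancelling outputs in jointly trained ensembles. Our way of splitting the target is a form of additive secret sharing.

### 2.3 Identifiability of ReLU Networks

Reading weights off the places where a network bends goes back to [9, 10]. Local identifiability from finite samples is studied in [11]. Identifiable parameters exist when no hidden layer is narrower than the input [12], and more generally when all non-output layers have width at least two [13]. Our rank computation uses the same idea of inspecting bends.

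We need two further properties. Full rank must be achieved inside an arbitrarily thin shell, while the network computes prescribed features elsewhere. We must also control competitors that are only close in $L^2$ and have unbounded weights. In general, close functions need not have close parameters [14].

## 3 Preliminaries

### 3.1 The Ensemble Game

There are $m\ge2$ environments, and the feature space is $\mathcal X=[-1,1]^n$ with $n\ge2$.

**Assumption 1.** In each environment $e$, the features $X^e$ have a density on $\mathcal X$ bounded above and below by positive constants, and $\mathbb E[(Y^e)^2]<\infty$. The risk is $R^e(s)=\mathbb E[(Y^e-s(X^e))^2]$.

This assumption is in force throughout. Let $f_e(x)=\mathbb E[Y^e\mid X^e=x]$ and $\langle u,v\rangle_e=\mathbb E[u(X^e)v(X^e)]$. Then
$$R^e(s)=R^e(f_e)+\|f_e-s\|_e^2 .$$
Each $\|\cdot\|_e$ is equivalent to the Lebesgue norm $\|\cdot\|$ of $L^2(\mathcal X)$. We write $\Pi^e_U$ for the $\langle\cdot,\cdot\rangle_e$-orthogonal projection onto $U$.

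Let $\sigma(z)=\max(z,0)$. The class $\mathcal H_{W,L}$ consists of the functions $a\cdot h^L(x)+c$, where
$$h^0=x,\qquad z^\ell=A_\ell h^{\ell-1}+b_\ell\in\mathbb R^W,\qquad h^\ell=\sigma(z^\ell)\quad(1\le \ell\le L).$$
In the game $\Gamma_{W,L}$, environment $e$ picks $w^e\in\mathcal H_{W,L}$ and pays $R^e(w^{av})$, where $w^{av}=\frac1m\sum_e w^e$. This is the game of [2] with the representation fixed to the identity $\mathsf I$.

A profile is an **$\varepsilon$-Nash equilibrium** ($\varepsilon$-NE) if no player can lower its risk by more than $\varepsilon$ with any member of its class. It is a **strict NE** if every deviation to a different function strictly raises the deviator's risk.

Let $\mathcal S^{\lim}_L$ be the set of $L^2$ limits, as $W\to\infty$, of ensembles of $\varepsilon_W$-NE of $\Gamma_{W,L}$ with $\varepsilon_W\to0$.

An **$\varepsilon$-shift** replaces each $Y^e$ by $Y^e+d_e(X^e)$, where $\|d_e\|_e\le\varepsilon$. We call $s\in L^2$ **enforceable** if for every $\varepsilon>0$ there is a $W_0$ with the following property. For all $W\ge W_0$ and all $L\ge3$, some profile of $\Gamma_{W,L}$ has $\|w^{av}-s\|<\varepsilon$ and is a strict NE after some $\varepsilon$-shift.

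### 3.2 Invariant Predictors

We compare equilibria with four subsets of $L^2$.

- $\mathcal S^{\mathsf{IV}}(\mathsf I)=\{s: s=f_e\ \forall e\}$ consists of the invariant predictors for the identity representation. It has at most one element.
- $\mathcal S^{\mathsf{IV}}$ consists of the invariant predictors for all measurable representations $\Phi$. These are the $s=w\circ\Phi$ with $s(X^e)=\mathbb E[Y^e\mid\Phi(X^e)]$ for all $e$.
- $\mathcal S^{\mathsf{sc}}=\{s:\langle f_e-s,1\rangle_e=\langle f_e-s,s\rangle_e=0\ \forall e\}$ is the scalar relaxation behind IRMv1 [1, 4], with an intercept.
- $\mathcal S^{\mathsf{bal}}=\{s:\langle f_e-s,1\rangle_e=0\ \forall e\}$ consists of the *balanced* predictors.

They satisfy $\mathcal S^{\mathsf{IV}}(\mathsf I)\subseteq\mathcal S^{\mathsf{IV}}\subseteq\mathcal S^{\mathsf{sc}}\subseteq\mathcal S^{\mathsf{bal}}$. The last set is nonempty if an invariant predictor exists, and also if the densities are linearly independent. When nonempty, it is an affine subspace of codimension at most $m$.

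**Remark.** The class $\bigcup_W\mathcal H_{W,L}$ is a dense vector space. As in Theorem 1 of [2], a player using this class can move the ensemble to any of its members. A profile is then an $\varepsilon$-NE exactly when $\|f_e-w^{av}\|_e^2\le\varepsilon$ for all $e$. With unbounded width, the limit set is therefore $\mathcal S^{\mathsf{IV}}(\mathsf I)$.

## 4 Ensemble Games with Finite Networks

### 4.1 Three or More Environments

*Do the equilibria of wide networks approach those of unbounded networks?*

**Theorem 1.** *If $m\ge3$, then every balanced predictor is enforceable, and*
$$\mathcal S^{\lim}_L=\mathcal S^{\mathsf{bal}}\qquad\text{for every }L\ge3 .$$

All proofs are given in the Appendix.

**Significance of Theorem 1.**

- The theorem applies to every family of environments that satisfies Assumption 1. Whenever an invariant predictor exists, there are also limit equilibria with arbitrarily large risk in all training environments.
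- The threshold $W_0$ does not depend on $L$, so letting the depth grow with the width does not help.
- The players' strategies are global best responses after the shift, so a better optimizer does not remove these equilibria. They also survive any bound on the weights that is large enough to contain them.

One cannot drop both the approximation and the shift. Suppose all environments coincide. At an exact NE no player gains by rescaling, so $\langle f_1-w^{av},w^e\rangle_1=0$ for each $e$. Summing over $e$ gives $\langle f_1-w^{av},w^{av}\rangle_1=0$. Theorem 1 shows that arbitrarily small shifts destroy this restriction.

### 4.2 Two Environments, or One Hidden Layer

**Theorem 2.** *If $m=2$, then every member of $\mathcal S^{\mathsf{sc}}$ is enforceable, and for every $L\ge3$,*
$$\mathcal S^{\mathsf{sc}}\subseteq\mathcal S^{\lim}_L\subseteq\{s\in\mathcal S^{\mathsf{bal}}: R^e(s)\le\operatorname{Var}(Y^e),\ e=1,2\}.$$

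**Significance of Theorem 2.**

- By the second inclusion, three environments are necessary in Theorem 1.
- Theorem 2 of [2] shows that the identity representation recovers the invariant predictors of suitable *bijective* representations. With finite networks, the limit set contains those of *all* representations, including ones that discard spurious features.
- The equivalence still fails. For uniform features and $Y=X_1$, the function $\frac75x_1^3$ lies in $\mathcal S^{\mathsf{sc}}$. It is not in $\mathcal S^{\mathsf{IV}}$, since any representation that determines it also determines $Y$.

Some depth is also necessary.

**Proposition 1.** *Let all environments have uniform features and $Y^e=0$. The balanced predictor $|x|^2-n/3$ does not belong to $\mathcal S^{\lim}_1$.*

### 4.3 Recovering the Equivalence

Consider the paths in a network that run from an input coordinate or a hidden bias to the output. The *mass* of a path is the absolute value of the product of the parameters on it. The *path norm* [15] is the total mass.

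**Theorem 3.** *Fix $m\ge2$ and $L\ge1$. A predictor $s$ lies in $\mathcal S^{\mathsf{IV}}(\mathsf I)$ if and only if it is a limit of ensembles of $\varepsilon_W$-NE of $\Gamma_{W,L}$, with $\varepsilon_W\to0$, in which every player's network has path norm $o(W)$.*

**Significance of Theorem 3.** The large weights in our construction are unavoidable. A guarantee for finite networks can be obtained by controlling the norms of the individual players.

## 5 Conclusion

We determined the limit equilibria of the ensemble game for ReLU networks with at least three hidden layers and at least three environments. The only property they share is the correct mean in each environment.

Our results concern the equilibrium set under the squared loss. We do not claim that the training procedure of [2], which uses regularization, reaches the equilibria constructed here. The exact limit set remains open for two environments and for $L\le2$.

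## 6 Appendix

We use three standard facts.

- **Universal approximation** [16]. ReLU networks with one hidden layer are dense in $C(\mathcal X)$.
- **Hardt's theorem** [17, Theorem 9.3.2]. Let $\Psi:Z\to\mathbb R^N$ be continuous and semialgebraic. Then $\mathbb R^N$ has a finite partition into semialgebraic sets $B$, each admitting a semialgebraic set $E_B$ and a semialgebraic homeomorphism $\Psi^{-1}(B)\cong B\times E_B$ under which $\Psi$ becomes the projection onto $B$.
- **Periodic averaging.** If $\gamma$ is bounded, measurable and $1$-periodic, and $v\in L^1(\mathcal X)$, then $\int\gamma(Kx_1)v(x)\,dx\to\int_0^1\gamma\cdot\int v$ as $K\to\infty$.

### 6.1 Locked Networks

Fix $W$, $L$ and the hidden biases. Collect all other parameters in $\theta\in\mathbb R^D$, where $D=Wn+(L-1)W^2+W+1$. Write $F_\theta$ for the resulting function.

Once we prescribe which earlier neurons are active, a preactivation $z_\nu$ becomes an affine function of $x$ whose coefficients are polynomials in the parameters. We call $\theta$:

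- **regular** if none of these finitely many affine functions is identically zero;
- **of full rank** if it is regular and $\partial_1F_\theta,\dots,\partial_DF_\theta$ are linearly independent in $L^2$;
- **locked** if it has full rank, and every sequence in $\mathcal H_{W,L}$ converging to $F_\theta$ in $L^2$ has a subsequence of the form $F_{\theta_q}$ with $\theta_q\to\theta$.

In the last definition, the networks in the sequence may have arbitrary weights and biases. Let $T_\theta$ be the span of the derivatives $\partial_jF_\theta$.

**Lemma 1.** *Near a regular point, the derivatives $\partial_jF_\theta$ and the gates $\mathbf 1[z_\nu>0]$ are uniformly bounded and depend continuously on $\theta$ in $L^2$. The remainder $\rho=F_{\theta+\xi}-F_\theta-\sum_j\xi_j\partial_jF_\theta$ satisfies, uniformly in that neighborhood,*
$$\|\rho\|_{L^1}\le C|\xi|^2,\qquad\|\rho\|\le C|\xi|^{3/2}.$$

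*Proof.* The coefficient vectors of the affine functions above stay bounded away from zero. So the set where some $|z_\nu|\le\tau$ has measure $O(\tau)$.

The preactivations and the output are locally Lipschitz in $\theta$, uniformly in $x$. Hence, for $x$ outside a set of measure $O(|\xi|)$, no gate changes between $\theta$ and $\theta+\xi$. For such $x$ the output is a polynomial in the parameters along this segment, and $|\rho(x)|=O(|\xi|^2)$. For the remaining $x$ we have $|\rho(x)|=O(|\xi|)$. All claims follow. ∎

In particular, the points of full rank form an open set.

**Lemma 2.** *The locked points contain a dense open subset of the points of full rank.*

*Proof.* By rescaling neurons, we can make every hidden bias of any network equal to $-1$, $0$ or $1$. So all of $\mathcal H_{W,L}$ is parametrized, as $\vartheta\mapsto\bar F_\vartheta$, by the $D$-dimensional set $\Theta=\{-1,0,1\}^{LW}\times\mathbb R^D$.

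For a tuple $S$ of $D$ points of $\mathbb R^n$, let $v(S)\in\mathbb R^D$ list the values of a function $v$. The map
$$\Psi(S,\vartheta)=(S,\bar F_\vartheta(S))$$
is continuous and semialgebraic. Its domain and its target both have dimension $nD+D$.

Let $\theta_0$ have full rank. By linear independence, there is a tuple $S_0$ of interior points of $\mathcal X$ at which no preactivation vanishes, such that $\theta\mapsto F_\theta(S_0)$ has invertible Jacobian at $\theta_0$. So $(S,\theta)\mapsto(S,F_\theta(S))$ is a diffeomorphism from an arbitrarily small neighborhood of $(S_0,\theta_0)$ onto an open set.

This open set contains a ball lying in one piece $B$ of Hardt's partition for $\Psi$. Since $\dim B+\dim E_B\le nD+D$, the set $E_B$ is finite. Pulling back, we obtain a nonempty open set $N_1\times N_2$ and finitely many continuous maps $\vartheta_i:N_1\times N_2\to\Theta$ such that
$$(S,\theta)\in N_1\times N_2,\quad v\in\mathcal H_{W,L},\quad v(S)=F_\theta(S)\quad\Longrightarrow\quad v=\bar F_{\vartheta_i(S,\theta)}\text{ for some }i .$$

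The functions $\|\bar F_{\vartheta_i(S,\theta)}-F_\theta\|$ are continuous. Shrinking $N_1\times N_2$ once for each $i$, we make each of them either identically zero or bounded below by a positive constant. Thus there is a $\tau>0$ such that, for $(S,\theta)\in N_1\times N_2$ and $v\in\mathcal H_{W,L}$,
$$v(S)=F_\theta(S)\ \text{ and }\ \|v-F_\theta\|<\tau\quad\Longrightarrow\quad v=F_\theta. \tag{1}$$

Now let $\theta\in N_2$, and let $v_q\in\mathcal H_{W,L}$ converge to $F_\theta$ in $L^2$. Pass to a subsequence that converges almost everywhere. Since $N_1$ is open, it contains a tuple $S$ with $v_q(S)\to F_\theta(S)$. For large $q$, the inverse function theorem gives $\theta_q\to\theta$ with $F_{\theta_q}(S)=v_q(S)$. Since $\|v_q-F_{\theta_q}\|\to0$, (1) gives $v_q=F_{\theta_q}$ for large $q$.

So every point of $N_2$ is locked, and $N_2$ can be found arbitrarily close to $\theta_0$. ∎

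**Lemma 3.** *Let $\theta$ be locked, let $\theta_M\to\theta$ as $M\to\infty$, and let $r$ be a bounded function. Put $r_M=r-\Pi^e_{T_{\theta_M}}r$. For all large $M$, every $v\in\mathcal H_{W,L}$ other than $MF_{\theta_M}$ satisfies*
$$\|r_M-(v-MF_{\theta_M})\|_e>\|r_M\|_e .$$

*Proof.* By Lemma 1, the derivatives at $\theta_M$ are uniformly bounded and their Gram matrices converge to an invertible matrix. So the functions $r_M$ are uniformly bounded for large $M$.

Suppose the claim fails along a sequence $M\to\infty$, with $\Delta_M=v_M-MF_{\theta_M}\ne0$. Then
$$\|\Delta_M\|_e^2\le2\langle\Delta_M,r_M\rangle_e. \tag{2}$$
In particular $\Delta_M$ is bounded in $L^2$, so $v_M/M\to F_\theta$. Since $\theta$ is locked, along a subsequence $v_M=MF_{\theta_M+\xi_M}$ with $0\ne\xi_M\to0$.

By full rank and Lemma 1, the left side of (2) is at least $c_0M^2|\xi_M|^2$ for some $c_0>0$. Since $r_M$ is orthogonal to $T_{\theta_M}$, only the remainder contributes to the right side. By the $L^1$ bound, that side is at most $CM|\xi_M|^2$. This is impossible for large $M$. ∎

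### 6.2 The Construction

The next lemma confines each player, up to a small error, to a space of our choice.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_k$ be continuous on $\mathcal X$ and nonzero almost everywhere, with $\varphi_k>0$ everywhere. Put $\varphi_0=1$. Let $I_1,\dots,I_m\subseteq\{1,\dots,k\}$ have equal size and contain $k$, and let every index lie in at least two of them. Suppose that for each $e$ the functions*
$$\mathbf 1[\varphi_i>0]\,\varphi_j\qquad(i\in I_e,\ 0\le j\le k) \tag{3}$$
*are linearly independent in $L^2$, with span $U_e$. Suppose also that $s_0=\alpha_0+\sum_{i=1}^k\alpha_i\sigma(\varphi_i)$ satisfies*
$$\|\Pi^e_{U_e}(f_e-s_0)\|_e<\varepsilon\qquad\text{for all }e .$$
*Then there is a $W_0$ such that, for all $W\ge W_0$ and $L\ge3$, some profile of $\Gamma_{W,L}$ has $\|w^{av}-s_0\|<\varepsilon$ and is a strict NE after an $\varepsilon$-shift.*

*Proof.* We repeatedly use the fact that the projection onto the span of a linearly independent family depends continuously on the family. The choices are made in this order: $W$ and $L$, an amplitude $\eta$, a shell thickness $\delta$, two small perturbations of the parameters, and a scale $M$.

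**Step 1: the first layer.** The hypotheses survive small uniform changes of the $\varphi_j$ that keep them nonzero almost everywhere, and such changes move $s_0$ arbitrarily little. So we may assume that each $\varphi_j$ is an affine function of finitely many *ridge neurons* $\sigma(\lambda(x))$, with $\lambda$ affine. Adding small constants keeps the zero sets of the $\varphi_j$ null.

We may also assume that every hyperplane $\{\lambda=0\}$ meets the open cube. Any other neuron is affine on $\mathcal X$, and $x_i=\sigma(x_i)-\sigma(-x_i)$. A generic hyperplane meeting the open cube separates two adjacent vertices. So we may assume that each hyperplane crosses an edge of $\mathcal X$ at an interior point of that edge which lies on none of the other hyperplanes.

Let $W_0$ be the number of ridge neurons plus $2n+k+2$. Given $W\ge W_0$, add unused ridge neurons with the same properties until there are $W-2n$ of them. Let $\chi(x)$ be the vector of their outputs.

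The other $2n$ neurons of the first layer are
$$\sigma\big(4(\pm x_i-1+\delta)/\delta\big),\qquad 1\le i\le n .$$
Let $t(x)$ be their sum minus $2$. Then $t=-2$ on the inner cube $Q=[-1+\delta,1-\delta]^n$. Also $t\ge2$ outside the open cube, and $-2\le t\le4n-2$ on $\mathcal X$.

**Step 2: the other layers.** In layers $2,\dots,L-1$, neurons $1,\dots,k$ are *channels*. The rest, including neuron $W$, are identical *keys*.

The last hidden layer has $k$ *readouts* and $W-|I_1|$ *guards*. One guard is *lower* and the others are *upper*. Player $e$ will use all earlier layers, all guards, and the readouts in $I_e$, so its network has width $W$.

The preactivations are as follows. We call this choice of hidden parameters the *design*.

| Layer | Neuron | Preactivation | Value on $Q$ |
|---|---|---|---|
| $2$ | channel $j$ | $1-t+\eta\varphi_j$ | $3+\eta\varphi_j$ |
| $2$ | key | $1+t$ | $-1$ |
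| $3\le\ell<L$ | channel $j$ | $1-h^{\ell-1}_W+h^{\ell-1}_j$ | $\ell+1+\eta\varphi_j$ |
| $3\le\ell<L$ | key | $1+h^{\ell-1}_W-h^{\ell-1}_1$ | $1-\ell-\eta\varphi_1$ |
| $L$ | readout $j$ | $h^{L-1}_j-L+(L-1)h^{L-1}_W$ | $\eta\varphi_j$ |
| $L$ | upper guard | $h^{L-1}_W-1$ | $-1$ |
| $L$ | lower guard | $L-\frac12-h^{L-1}_1-(L-\frac32)h^{L-1}_W$ | $-\frac12-\eta\varphi_1$ |

The last column holds when $\eta\max_j\|\varphi_j\|_\infty<1/2$, which we require. For $\eta>0$, the preactivations on $Q$ are strictly negative for keys and guards, and strictly positive for the channels and for readout $k$.

**Step 3: probes.** A *probe* for a neuron $\nu$ of layer $\ell$ is a closed segment in the open cube with the following properties.

- **(P1)** No preactivation of an earlier layer vanishes on it, and those of layers $2,\dots,\ell-1$ are positive on it.
- **(P2)** The preactivation $z_\nu$ has strictly opposite signs at its endpoints.
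- **(P3)** If $\ell<L$, then some guard, and some neuron in each of the layers $\ell+1,\dots,L-1$, is positive on the whole segment.

These properties persist under small changes of the parameters. On a probe, $z_\nu$ is affine and has a unique zero, which we call the *crossing point*. The crossing point is a rational function of the hidden weights and biases. We now give $W$ probes for each neuron of layers $2,\dots,L$, and $n$ probes for each neuron of layer $1$.

First take $\eta=0$. Define $t_2=t$ and $t_{\ell+1}=g(t_\ell)$, where
$$g(u)=\sigma(1+u)-\sigma(1-u)=\begin{cases}2u,&|u|\le1,\\ u+\operatorname{sign}u,&|u|\ge1.\end{cases}$$
In layer $\ell$, the channels have preactivation $1-t_\ell$ and the keys have $1+t_\ell$. Put $u=t_{L-1}$. Each neuron $\nu$ beyond the first layer changes sign at a level $t=\tau_\nu\in[-1,1]$, as follows.

*Channels and keys of layer $\ell$.* They change sign at $\tau_\nu=2^{2-\ell}$ and $\tau_\nu=-2^{2-\ell}$ respectively. At these levels $|t_{\ell'}|\le1/2$ for $2\le\ell'<\ell$, so those layers are fully active. In every later layer $\ell'<L$, one of $1\pm t_{\ell'}$ is at least $1$. Finally, $u=\pm(L-\ell)$. For the plus sign the upper guards equal $L-\ell\ge1$. For the minus sign the lower guard equals $\ell-\frac32\ge\frac12$.

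*Layer $L$.* Near $t=0$, layers $2,\dots,L-1$ are fully active. The readouts, the upper guards and the lower guard have preactivations $(L-2)u$, $u$ and $-(L-\frac52)u$. Each changes sign at $\tau_\nu=0$.

Choose a short closed interval $J_\nu\subset(-\frac32,\frac32)$ centered at $\tau_\nu$, on which these positivity statements hold and at whose ends $z_\nu$ has opposite signs. Turning on $\eta$ changes each preactivation by at most $C_L\eta\max_j\|\varphi_j\|_\infty$. So all these strict inequalities persist for a small $\eta>0$ that is **independent of $\delta$**. We also take $\eta$ small enough that the keys and upper guards are positive wherever $\frac12<t<1$. Fix this $\eta$.

Consider the points that lie in the relative interior of a facet of $\mathcal X$ and on no ridge hyperplane. On this set, the coordinates of $\chi$ and the $2n$ facet indicators are linearly independent. Indeed, a relation would make a combination of ridge neurons constant on each closed facet, and hence on each edge. Each ridge neuron has its own bend on some edge, so its coefficient vanishes, and then so do the remaining coefficients.

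We can therefore choose such points $y_1,\dots,y_W$ for which the vectors $(\chi(y_i),\mathbf e_i)$ form a basis of $\mathbb R^W$. Here $\mathbf e_i\in\mathbb R^{2n}$ indicates the facet of $y_i$. Let $\mathbf n_i$ be the outward unit normal of that facet, and put
$$y_i(\tau)=y_i-\tfrac{\delta}{4}(2-\tau)\mathbf n_i,\qquad|\tau|\le\tfrac32 .$$
For small $\delta$, no first-layer preactivation vanishes on these segments, $t(y_i(\tau))=\tau$, and
$$h^1(y_i(\tau))=\big(\chi(y_i)+O(\delta),\ (\tau+2)\mathbf e_i\big). \tag{4}$$
So the segments $y_i(J_\nu)$, $1\le i\le W$, are probes for $\nu$, both for our $\eta$ and for $\eta=0$. For small $\delta$, the $W$ vectors (4) at $\tau=\tau_\nu$ form a basis.

It remains to treat layer $1$. For small $\delta$, each first-layer hyperplane meets both $Q$ and the boundary of $\mathcal X$. It therefore meets the open set $\{\frac12<t<1\}$. Choose $n$ affinely independent points in this intersection. Short transversal segments through them are probes.

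**Step 4: linear independence.** Let $G$ be the sum of the guard outputs. We claim that the following hold for all hidden weights and biases near the design, outside the zero set of a nonzero polynomial. We call such parameters *generic*.

- **(G1)** The parameters are regular, all biases are nonzero, and $A_2,\dots,A_{L-1}$ are invertible.
- **(G2)** At a crossing point of $\nu$, no other preactivation vanishes.
- **(G3)** At a crossing point of a neuron $\nu$ in a layer $\ell<L$, the derivative $\beta_\nu=\partial G/\partial h_\nu$ is nonzero.
- **(G4)** For $\nu$ in layer $\ell$, the vectors $h^{\ell-1}$ at its crossing points form a basis.

For (G1), each affine form of $z_\nu$ has constant term $b_\nu$ plus terms not involving $b_\nu$. The other two conditions are clearly generic.

For (G2), earlier layers are covered by (P1). For any other neuron $\nu'\ne\nu$, the value of $z_{\nu'}$ at the crossing point is one of finitely many rational functions. Each is $b_{\nu'}$ plus terms not involving $b_{\nu'}$.

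For (G3), $\beta_\nu$ is the sum, over active paths from $\nu$ to a guard, of the product of the weights on the path. Distinct paths give distinct monomials, and (P3) provides at least one path. So $\beta_\nu$ is one of finitely many nonzero polynomials.

For (G4), the vectors lie on a hyperplane that misses the origin, because $z_\nu=0$ and $b_\nu\ne0$. So affine independence suffices. For $\ell=1$ it holds by construction. For $\ell\ge2$, the determinant of the vectors $h^1$ at the crossing points is a rational function of the parameters. The same formula is valid at the design with $\eta=0$, where it is nonzero by (4). So these vectors are generically independent. By (P1), the vectors $h^{\ell-1}$ are their images under one affine map, with invertible linear part $A_{\ell-1}\cdots A_2$ (the identity if $\ell=2$). This proves the claim.

Let $\mathcal B_e$ be the following family of $D$ functions:

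1. the derivatives of $G$ with respect to the entries of $A_1,\dots,A_{L-1}$, namely $\beta_\nu\mathbf 1[z_\nu>0]h^{\ell-1}_j$ for $\nu$ in a layer $\ell<L$;
2. the functions $\mathbf 1[z_\nu>0]h^{L-1}_j$, for $\nu$ in the last hidden layer of player $e$;
3. the outputs $h_\nu$ of that layer, and the constant $1$.

*For generic parameters, $\mathcal B_e$ is linearly independent in $L^2$.* To see this, take a relation that holds almost everywhere. By continuity, it holds at every interior point where no preactivation vanishes. Let $\omega_\nu$ be the vector of coefficients of the functions of type 1 or 2 attached to $\nu$.

We show that $\omega_\nu=0$ by induction on the layer $\ell$ of $\nu$. Suppose the coefficients of earlier layers vanish, and move along a probe through a crossing point $x$ of $\nu$. By (G2), only the gate of $\nu$ changes. Each $\beta_{\nu'}$ depends only on gates in layers after that of $\nu'$, and neuron outputs are continuous. So the relation jumps by
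$$\pm\beta_\nu(x)\;\omega_\nu\cdot h^{\ell-1}(x),$$
where we set $\beta_\nu=1$ if $\ell=L$. The jump must be zero, and (G3) and (G4) give $\omega_\nu=0$.

Only functions of type 3 remain. Along a probe of $\nu$, the output $h_\nu$ bends at the crossing point, while the other outputs are locally affine. So its coefficient vanishes, and then so does the coefficient of the constant.

**Step 5: the residual is almost orthogonal to $\mathcal B_e$.** Write $z^L_i$ and $h^L_i$ for the preactivation and output of readout $i$. For parameters near the design, define
$$\hat s=\alpha_0+\eta^{-1}\sum_{i=1}^k\alpha_ih^L_i,\qquad\tilde\varphi_0=1,\qquad\tilde\varphi_j=(h^{L-1}_j-L)/\eta\quad(1\le j\le k).$$
On $Q$, the keys and guards remain inactive and readout $k$ remains active. So every member of $\mathcal B_e$, multiplied by $\mathbf 1_Q$, lies in
$$\tilde U_e=\operatorname{span}\{\mathbf 1_Q\mathbf 1[z^L_i>0]\tilde\varphi_j:\ i\in I_e,\ 0\le j\le k\}.$$
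Therefore $\operatorname{span}\mathcal B_e\subseteq\tilde U_e\oplus L^2(\mathcal X\setminus Q)$, and
$$\|\Pi^e_{\operatorname{span}\mathcal B_e}(f_e-\hat s)\|_e\le\|\Pi^e_{\tilde U_e}(f_e-\hat s)\|_e+\|\mathbf 1_{\mathcal X\setminus Q}(f_e-\hat s)\|_e .$$

Let the parameters tend to the design, and then let $\delta\to0$. The generators of $\tilde U_e$ converge in $L^2$ to the independent family (3). At the design, $\hat s=s_0$ on $Q$. Moreover, $\hat s$ is bounded independently of $\delta$, since $\eta$ is fixed and $t$ is bounded. So $\hat s\to s_0$ in $L^2$, and the right side above tends to $\|\Pi^e_{U_e}(f_e-s_0)\|_e<\varepsilon$.

We may thus fix $\delta$ and generic parameters for which $\hat s$ is as close to $s_0$ as required, and
$$\|\Pi^e_{\operatorname{span}\mathcal B_e}(f_e-\hat s)\|_e<\varepsilon\qquad\text{for all }e. \tag{5}$$

**Step 6: the equilibrium.** Freeze the hidden biases. Let $V$ be the vector space of tuples $(\theta^1,\dots,\theta^m)$ such that:

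- shared neurons have the same incoming weights for all players who use them;
- for each last-layer neuron, the output weights of its users sum to zero;
- the output biases sum to zero.

Then $\sum_eF_{\theta^e}=0$ on $V$. Every neuron has at least two users, so each linear map $V\to\mathbb R^D$, $(\theta^1,\dots,\theta^m)\mapsto\theta^e$, is surjective and hence open.

Start from the following point of $V$. The hidden weights are those of Step 5. Player $e$ puts output weight $\mu_e$ on each guard, where $\mu=(1,\dots,1,1-m)$. The output weights of the readouts, and the output biases, are zero.

For nearby points, define $\mathcal B_e$ with $F_{\theta^e}/\mu_e$ in place of $G$. By Lemma 1, this family stays independent and (5) stays true. If all output weights are nonzero, its members are nonzero multiples of the $D$ derivatives of $F_{\theta^e}$. In that case $\theta^e$ has full rank and $T_{\theta^e}=\operatorname{span}\mathcal B_e$.

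Preimages of dense open sets under continuous open maps are dense and open. So Lemma 2 gives an arbitrarily close point of $V$ at which every $\theta^e$ is locked. Fix such a point, and let $\hat s$ be defined by its hidden weights.

Write $m\hat s=\sum_e\zeta^e$, where $\zeta^e$ is an affine function of the readouts of player $e$. Define
$$w^e=MF_{\theta^e}+\zeta^e=MF_{\theta^e_M}.$$
Here $\theta^e_M$ differs from $\theta^e$ only in the output layer, by $O(1/M)$. The ensemble equals $\hat s$ for every $M$.

By (5), there are bounded functions $r^e$ with
$$\|r^e-(f_e-\hat s)\|_e+\|\Pi^e_{T_{\theta^e}}r^e\|_e<\varepsilon .$$
Put $r^e_M=r^e-\Pi^e_{T_{\theta^e_M}}r^e$, and shift the labels by $d_e=\hat s+r^e_M-f_e$. For large $M$ this is an $\varepsilon$-shift. After the shift, the risk of player $e$ when it plays $v$ is a constant plus
$$\|r^e_M-(v-w^e)/m\|_e^2 .$$
By Lemma 3 applied to $mr^e$, the unique minimizer for large $M$ is $v=w^e$. ∎

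### 6.3 Theorems and Proofs

We first record two inclusions.

*Every enforceable predictor lies in $\mathcal S^{\lim}_L$ for $L\ge3$.* Suppose a profile is a NE after an $\varepsilon$-shift. If player $e$ can move the ensemble to $s'$, the triangle inequality gives $\|f_e-s'\|_e\ge\|f_e-w^{av}\|_e-2\varepsilon$. So its gain in the original game is at most $4\varepsilon\|f_e-w^{av}\|_e$. Now let $\varepsilon$ tend to zero slowly with $W$.

*For all $m$ and $L$, we have $\mathcal S^{\lim}_L\subseteq\mathcal S^{\mathsf{bal}}$.* Indeed, player $e$ can gain $\langle f_e-w^{av},1\rangle_e^2$ by changing its output bias.

**Proof of Theorem 1.** It remains to show that each $s\in\mathcal S^{\mathsf{bal}}$ is enforceable. Choose a continuous $\bar s$ with $\|\bar s-s\|<\varepsilon$ and $|\langle f_e-\bar s,1\rangle_e|<\varepsilon$ for all $e$.

Take $k=4$. Obtain $I_e$ from $\{1,2,3,4\}$ by deleting the index in $\{1,2,3\}$ that is congruent to $e$ modulo $3$. Since $m\ge3$, every index lies in at least two of these sets.

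For $y\in\mathbb R^3$, put $y_0=1$ and $y_4=1+\sigma(y_1)+\sigma(y_2)+\sigma(y_3)$. We claim that the functions
$$\mathbf 1[y_i>0]\,y_j\qquad(i\in I_e,\ 0\le j\le4) \tag{6}$$
are linearly independent on $\{y_1y_2y_3\ne0\}$. By symmetry, let $I_e=\{1,2,4\}$. On each open quadrant of $(y_1,y_2)$, with $y_3$ free, the five functions $y_0,\dots,y_4$ are independent, because $\sigma(y_3)$ is not affine. Restricting a relation to the quadrant $(-,-)$ eliminates the coefficients with $i=4$. The quadrants $(+,-)$ and $(-,+)$ then eliminate those with $i=1$ and $i=2$.

Finitely many points with nonzero coordinates witness this independence for all $e$. Let $\psi:\mathbb R\to\mathbb R^3$ be a $1$-periodic polygonal curve with these vertices. Each coordinate of $\psi$ has finitely many zeros per period. The functions (6) are continuous near the vertices, so their compositions with $\psi$ are independent in $L^2[0,1]$. Let $\Sigma$ be the Gram matrix of these compositions, and let $\pi$ be their vector of means. Their span contains the constant $1$, so $\pi^{\mathsf T}\Sigma^{-1}\pi=1$.

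Define
$$\varphi_i(x)=\psi_i(Kx_1)\quad(i=1,2,3),\qquad\varphi_4=1+\sum_{i=1}^3\sigma(\varphi_i)+\kappa\bar s .$$
First let $\kappa=0$ and $K\to\infty$. By periodic averaging, the Gram matrix of (3) in $\langle\cdot,\cdot\rangle_e$ tends to $\Sigma$. The inner products of (3) with $f_e-\bar s$ tend to $\langle f_e-\bar s,1\rangle_e\,\pi$. Therefore
$$\|\Pi^e_{U_e}(f_e-\bar s)\|_e\to|\langle f_e-\bar s,1\rangle_e|<\varepsilon .$$

Fix $K$ so large that, for all $e$, the family (3) is independent and this norm is below $\varepsilon$. Both properties, and the positivity of $\varphi_4$, persist for a small $\kappa>0$. For that $\kappa$,
$$\bar s=\kappa^{-1}\Big(\sigma(\varphi_4)-1-\sum_{i=1}^3\sigma(\varphi_i)\Big).$$
Lemma 4 now applies with $s_0=\bar s$, and it gives ensembles within $2\varepsilon$ of $s$. ∎

**Proof of Theorem 2.** Player 1 can play $2\,\mathbb E[Y^1]-w^2\in\mathcal H_{W,L}$ and obtain risk $\operatorname{Var}(Y^1)$. The same holds for player 2. This proves the second inclusion.

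Now let $s\in\mathcal S^{\mathsf{sc}}$. We apply Lemma 4 with $k=1$ and $I_1=I_2=\{1\}$, so that $U_e=\operatorname{span}\{1,\varphi_1\}$.

If $s$ is not constant, take a continuous $s_0$ close to $s$, and let $\varphi_1=s_0+C>0$ for a large constant $C$. As $s_0\to s$, the projection of $f_e-s_0$ onto $U_e$ tends to the projection of $f_e-s$ onto $\operatorname{span}\{1,s\}$, which is zero.

If $s$ is constant, take $s_0=s$ and $\varphi_1=2+\sin(2\pi Kx_1)$. By periodic averaging, the projection tends to zero as $K\to\infty$. In both cases Lemma 4 shows that $s$ is enforceable. ∎

**Proof of Proposition 1.** Suppose $s=|x|^2-n/3$ lies in $\mathcal S^{\lim}_1$. It is not affine on $[-\frac12,\frac12]^n$. So for all large $W$, some player has a neuron whose hyperplane meets this cube.

Normalize the weight vectors of these neurons, and pass to a subsequence along which they converge to $\phi(x)=\sigma(a\cdot x+b)$ with $|a|=1$. The player can change the neuron's output weight. In the limit, the equilibrium condition therefore gives $\int s\phi=0$.

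On the other hand, $u^2-\frac13$ is the second derivative of $(1-u^2)^2/12$, which vanishes at $\pm1$ together with its first derivative. Integrating by parts twice gives
$$\int_{\mathcal X}s\phi=\sum_{i=1}^n\frac{a_i^2}{12}\int_{\mathcal X\cap\{a\cdot x+b=0\}}(1-x_i^2)^2 ,$$
with surface measure on the right. The hyperplane meets the open cube, so this is positive, a contradiction. ∎

**Proof of Theorem 3.** Suppose $s=f_e$ for all $e$. Choose networks $v_q\to s$ with one hidden layer. By carrying $\sigma(v_q)$ and $\sigma(-v_q)$ through any further layers, we realize $v_q$ in $\mathcal H_{W,L}$ for all large $W$, with path norm independent of $W$. If everyone plays $v_q$, player $e$ can gain at most $\|v_q-s\|_e^2$. Letting $q$ grow slowly with $W$ gives the required equilibria.

Conversely, let $s$ be such a limit, and let the network of player $e$ have path norm $N_W=o(W)$. In each layer, some neuron carries paths of total mass at most $N_W/W$.

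The output of a neuron is bounded on $\mathcal X$ by the mass of its incoming paths. The network's output is Lipschitz in that neuron's output, with constant equal to the mass of its outgoing paths. So deleting the neuron changes the function by at most $N_W/W$, and it increases no mass. Deleting one such neuron from each layer changes $w^e$ uniformly by at most $LN_W/W\to0$.

The freed neurons can be rewired into a chain that adds any multiple of $\sigma(\lambda)$, for any affine $\lambda$. In the limit, the equilibrium condition gives $R^e(s)\le R^e(s+c\,\sigma(\lambda))$ for all $c$ and $\lambda$. Thus $f_e-s$ is $\langle\cdot,\cdot\rangle_e$-orthogonal to every $\sigma(\lambda)$, and universal approximation gives $s=f_e$. ∎
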